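\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The price of exactness in tests of copula symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of bivariate copula symmetry are studied for iid samples with unknown continuous margins. For every $n$ we construct a nonexchangeable copula against which every exact test based on $n$ observations has power equal to its level. Here exact means that the rejection probability is constant on the null, as it is for exact randomization tests and unbiased tests. Yet a rank test separates the same copula from the whole null with both error probabilities exponentially small in $n$, and $O(n^{5/6})$ observations suffice for any fixed level and power. Applied to a suitable statistic, the feasible randomization procedure of Beare and Seo has power exponentially close to one against this copula while missing exactness by an exponentially small amount. The same results hold for radial symmetry, with $9/10$ in place of $5/6$.
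\end{abstract}

\section{Introduction}\label{secintro}

In this paper we ask how much power a test of copula symmetry must give up in order to be exact. The data are independent and identically distributed (iid) pairs with unknown continuous margins and copula $C$. Let $(U,V)$ have distribution $C$. The null hypothesis is either exchangeability, under which $(V,U)$ also has distribution $C$, or radial symmetry, under which $(1-U,1-V)$ does. We call a test \emph{exact} if its rejection probability equals the nominal level $\alpha\in(0,1)$ at every null distribution. Such tests are also called similar. A test whose null rejection probability is merely bounded by $\alpha$ is said to have \emph{level} $\alpha$.

Tests of the two hypotheses based on the empirical copula were developed by \citet{GNQ12} and \citet{GN14}, and \citet{BG26} have recently given an exchangeability test based on the frequencies of rank patterns. These tests are calibrated by the bootstrap. \citet{BS20} started instead from randomization. If the margins were known, reflecting each observation at random would give an exact test \citep{H52,R90}. The feasible procedure of Beare and Seo reflects the rank pairs and then ranks again. They proved that it is asymptotically valid for six statistics when $C$ is regular in the sense of \citet{S12}, and in their simulations it is close to exact with only 30 observations. One might hope that a better group of transformations, or a better correction for the margins, would remove the remaining inexactness at little cost in power, whatever the statistic.

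We show that this is impossible. For either symmetry and every $n$ we construct an asymmetric copula $\Gamma_n$ with the following properties, in which $c>0$ is an absolute constant.
\begin{enumerate}
\item Every exact test based on $n$ observations has power exactly $\alpha$ against $\Gamma_n$. This holds for all continuous margins, and for tests that are not based on ranks or are designed with $\Gamma_n$ in mind.
\item A rank test based on $n$ observations rejects with probability at most $e^{-cn}$ under every symmetric copula, and at least $1-2e^{-cn}$ under $\Gamma_n$. For a fixed level and a fixed power below one, $O(n^{5/6})$ observations suffice in the case of exchangeability, and $O(n^{9/10})$ in the case of radial symmetry.
\item With a suitable statistic and $n$ observations, the procedure of Beare and Seo rejects with probability within $2e^{-cn}$ of $\alpha$ under every symmetric copula, and has power at least $1-3e^{-cn}/\alpha$ against $\Gamma_n$.
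\end{enumerate}
An exponentially small departure from exactness thus raises the attainable power from $\alpha$ to nearly one. The loss is caused by the unknown margins: when they are known, the randomization test based on the same statistic is exact and obeys the same power bound. The alternative may be taken absolutely continuous, and in the case of exchangeability it may be taken regular.

The construction for exchangeability resembles a trail of footprints. Left and right prints alternate along the diagonal, so the mirror image of the trail is the same trail moved by one step. Ranks do not register such a move. If the prints are given suitable probabilities, the ranks of $n$ observations have exactly the same law under $\Gamma_n$ as under its mirror image, and we prove that this alone makes every exact test powerless. On the other hand, left and right prints never overlap, whereas under a symmetric copula they would. A test of level $\alpha$ can use this fact.

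The closest negative result on randomization that we know of is due to \citet{DZ25}. They characterize the null hypotheses that admit an exact group invariance, and show that several familiar hypotheses admit none. Our question concerns power rather than existence, and our bound covers exact tests that do not come from a group. Exact tests of copula symmetry do exist, and with enough data they can detect any fixed alternative.

That similarity can be costly is an old theme. \citet{L52} showed that certain hypotheses defined by several inequalities have only trivial unbiased tests, and \citet{A12} showed that tests of moment inequalities that are similar on the boundary have poor power; see also \citet{PW99}. Those results rest on a corner in a finite dimensional null. Copula symmetry is defined by equalities, and here the difficulty comes from the freedom to transform the two margins separately. To our knowledge, no separation between exact tests and tests of level $\alpha$ has been shown before for either symmetry.

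Section \ref{secstat} introduces the test statistics and bounds their null distribution. Section \ref{secalt} constructs the alternatives. Section \ref{secmain} contains the main results, together with bounds on how far the separation can be widened. Section \ref{secfinal} lists what remains open. All proofs are in Appendix \ref{appx}.

\section{Test statistics}\label{secstat}

\subsection{Basic setup}

We identify distribution functions with the corresponding measures, and all bivariate distributions are assumed to have continuous margins. Set $\pi(x,y)=(y,x)$ when testing exchangeability and $\pi(x,y)=(1-x,1-y)$ when testing radial symmetry. Let $C^*$ be the law of $\pi(U,V)$. The null hypothesis is the set $\mathcal H_0$ of distributions on $\R^2$ whose copula satisfies $C=C^*$.

A test based on $n$ observations is a measurable map $\phi:(\R^2)^n\to[0,1]$ giving the probability of rejection. Its power function and its \emph{size error} are
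\[
\beta_\phi(H)=\int\phi\dd H^n,\qquad e(\phi)=\sup_{H\in\mathcal H_0}|\beta_\phi(H)-\alpha|.
\]
The test is exact when $e(\phi)=0$.

The \emph{pattern} of $k$ points with no tied coordinates is the permutation $\rho$ obtained by reading the ranks of their second coordinates from left to right. We call such a set of points a \emph{copy} of $\rho$. Applying $\pi$ to all the points changes the pattern to $\rho^*$, where $\rho^*=\rho^{-1}$ for exchangeability and $\rho^*(i)=k+1-\rho(k+1-i)$ for radial symmetry. The law of the pattern of $k$ iid draws depends only on their copula $C$, and we denote it by $p_k(C)$. The laws $p_1(C),p_2(C),\ldots$ together determine $C$ \citep{HKMRS13}.

\begin{definition}
A copula $C$ is \emph{$n$-achiral} if $p_n(C)=p_n(C^*)$.
\end{definition}

Deleting points at random shows that an $n$-achiral copula is $k$-achiral for all $k\le n$.

For each symmetry we now choose a pattern $\sigma\ne\sigma^*$, and say when two copies are linked and when they are separated. We write $q$ for twice the length of $\sigma$.

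\subsection{Patterns for exchangeability}

Take $\sigma=231$, so that $\sigma^*=312$ and $q=6$. The box of a finite set is the smallest closed rectangle containing it with sides parallel to the axes. Two copies are \emph{linked} if their boxes intersect. They are \emph{separated} if every point of one is smaller, in both coordinates, than every point of the other.

\subsection{Patterns for radial symmetry}

Take $\sigma=32514$, so that $\sigma^*=25143$ and $q=10$. Consider a copy with first coordinates $x_1<\cdots<x_5$. Its span is $[x_1,x_5]$. Its gap is $(x_3,x_4)$ if it is a copy of $\sigma$, and $(x_2,x_3)$ if it is a copy of $\sigma^*$. Two copies are \emph{linked} if the gap of each lies in the span of the other. They are \emph{separated} if the span of one lies in the gap of the other.

\subsection{The statistic and its null distribution}

In either case, a \emph{twin} is the union of two disjoint linked copies of $\sigma$, and so has $q$ points. A \emph{clash} is a copy of $\sigma$ together with a copy of $\sigma^*$ from which it is not separated. For a sample of $m$ points, define
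\[
W_m=\begin{cases}0&\text{if the sample contains a clash,}\\
\text{the largest number of pairwise disjoint twins}&\text{otherwise.}\end{cases}
\]
This statistic depends only on the pattern of the sample. The definitions are chosen so that reflecting one half of a twin always produces a clash, wherever the twin lies relative to the axis or center of reflection. This gives the following bound.

\begin{lemma}\label{lemnull}
Fix points $z_1,\ldots,z_m$ such that $\pi^{\tau_1}(z_1),\ldots,\pi^{\tau_m}(z_m)$ have no tied coordinates for any $\tau\in\{0,1\}^m$. If $\tau$ is uniformly distributed, then for every real $k>0$,
\[
\pr\bigl(W_m(\pi^{\tau_1}(z_1),\ldots,\pi^{\tau_m}(z_m))\ge k\bigr)\le\exp(-2^{-q}k).
\]
For radial symmetry, the same holds with $\pi$ replaced by reflection through any other point. Moreover, $\pr(W_m\ge k)\le\exp(-2^{-q}k)$ for an iid sample from any $H\in\mathcal H_0$.
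\end{lemma}

\section{Construction of the alternatives}\label{secalt}

For exchangeability, let $\gamma$ be the glide reflection $\gamma(x,y)=(y+1,x+1)$, and let $L_0$ be the union of the two segments
\[
\{(t,t+\tfrac12):0<t<\tfrac12\},\qquad\{(t,1-t):\tfrac12<t<1\}.
\]
For radial symmetry, let $\gamma(x,y)=(-5x,-5y)$, and let $L_0$ be the union of the four segments traced out for $|t|<1$ by
\[
(-4+t,-2-t),\quad(-2+t,4+t),\quad(2+t,-4+t),\quad(4+t,2+t).
\]
In both cases $\gamma$ is $\pi$ followed by an increasing transformation of each coordinate, so it turns a copy of $\rho$ into a copy of $\rho^*$. We call $L_j=\gamma^j(L_0)$ the $j$th \emph{layer}, for $j\in\Z$.

The layers are weighted by the Fej\'er kernel
\[
h(t)=\frac{2n\sin^2(\boldsymbol\pi t/2n)}{\boldsymbol\pi^2t^2},\qquad h(0)=\frac1{2n},
\]
where $\boldsymbol\pi=3.14\ldots$ is set in bold to distinguish it from the reflection. The Fourier transform $\hat h(\xi)=\int h(t)e^{-2\boldsymbol\pi\mathrm i\xi t}\dd t$ equals $\max(1-2n|\xi|,0)$, so Poisson summation gives $\sum_{j\in\Z}h(j)=1$. Let $J$ be a random integer with $\pr(J=j)=h(j)$.

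\begin{definition}
$\Gamma_n$ is the copula of $\gamma^J(Z)$, where $Z$ is uniform on $L_0$ and independent of $J$.
\end{definition}

The next lemma relies on a classical fact of sampling theory: a function of small enough bandwidth has the same sum over the even integers as over the odd integers.

\begin{lemma}\label{lemachiral}
For any random pair $Z$ with continuous margins that is independent of $J$, the copula of $\gamma^J(Z)$ is $n$-achiral.
\end{lemma}

Samples from $\Gamma_n$ nevertheless contain many twins and no clash. For $1\le m\le n$, put
\begin{equation}\label{defs}
\Lambda=\frac n{256}\Bigl(\frac m{40n}\Bigr)^q,\qquad E=\{W_m\ge\Lambda/2\},\qquad
\delta=\exp(-2^{-q-1}\Lambda).
\end{equation}
Thus $\delta=\exp(-cm^q/n^{q-1})$ with $c=2^{-q-9}40^{-q}$.

\begin{lemma}\label{lemalt}
The copula $\Gamma_n$ is not symmetric. For $1\le m\le n$, a sample of size $m$ from $\Gamma_n$ satisfies $\pr(E)\ge1-2e^{-\Lambda/8}>1-2\delta$.
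\end{lemma}

\section{Finite sample properties}\label{secmain}

\subsection{Power of exact tests}

Our first theorem identifies the distributions that no exact test can detect with $n$ observations.

\begin{thm}\label{thmexact}
Let $H$ have continuous margins and copula $C$. If $C$ is $n$-achiral, then every test $\phi$ based on $n$ observations satisfies
\begin{equation}\label{bound}
|\beta_\phi(H)-\alpha|\le2(4n+4)^n\,e(\phi).
\end{equation}
In particular, $\beta_\phi(H)=\alpha$ if $\phi$ is exact, or if $\phi$ is unbiased at level $\alpha$. If $C$ is not $n$-achiral, then some exact rank test based on $n$ observations has $\beta_\phi(H)>\alpha$.
\end{thm}

The theorem covers every randomization test obtained by the construction of \citet{H52} from a function of the data whose null distribution is invariant under a finite group. Versions of such tests that never reject on a tie with the critical value reject less often, so their power at an $n$-achiral copula is at most $\alpha$.

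To prove \eqref{bound} we line up $r$ replicas of $C$ along the antidiagonal. When $r$ is even, replacing the second half of them by $C^*$ gives a symmetric copula without changing $p_n$. The power of a rank test, multiplied by $r^n$, is a polynomial in $r$, so its values at even $r$ determine its value at $r=1$. Tests that are not based on ranks are handled with Ramsey's theorem, in the manner of the reductions to order invariant decision rules of \citet{MSM85}.

\subsection{Power of the feasible randomization test}

We recall the procedure of \citet{BS20}, specialized to the indicator of $E$ as test statistic. Let $(U_{mi},V_{mi})$ be the ranks of the $i$th observation divided by $m$. For each $\tau\in\{0,1\}^m$, form the points
\begin{equation}\label{bspoints}
\pi^{\tau_i}(U_{mi},V_{mi})-m^{-1}(\eta_i,\eta_i),\qquad i=1,\ldots,m,
\end{equation}
where the $\eta_i$ are independent and uniform on $(0,1)$. Rank these points and recompute the statistic. Let $\hat p$ be the fraction of the $2^m$ values of $\tau$ for which $E$ occurs. Their decision rule then rejects with the following probabilities, according to whether $E$ occurs in the observed sample:
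\begin{equation}\label{rule}
\begin{array}{c|cc}
&\hat p\le\alpha&\hat p>\alpha\\\hline
E\text{ occurs}&1&\alpha/\hat p\\
E\text{ does not occur}&(\alpha-\hat p)/(1-\hat p)&0
\end{array}
\end{equation}
The infeasible test uses the same rule with \eqref{bspoints} replaced by $\pi^{\tau_i}(U_i,V_i)$, where $(U_i,V_i)$ are the true probability integral transforms. We can now state our main result.

\begin{thm}\label{thmmain}
Consider either symmetry, with $q=6$ for exchangeability and $q=10$ for radial symmetry. Let $1\le m\le n$ and $\delta=\exp(-cm^q/n^{q-1})$, and let $H$ be any distribution with continuous margins and copula $\Gamma_n$.
\begin{enumerate}
\item[(a)] Every test based on at most $n$ observations satisfies \eqref{bound}. If it is exact or unbiased, its power at $H$ equals $\alpha$.
\item[(b)] The rank test based on $m$ observations that rejects when $E$ occurs has level $\delta$, and has power at least $1-2\delta$ at $H$.
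\item[(c)] The feasible randomization test based on $m$ observations and the indicator of $E$ has size error at most $2\delta$, and has power at least $1-3\delta/\alpha$ at $H$. The infeasible test is exact and satisfies the same power bound.
\end{enumerate}
These statements remain true when $\Gamma_n$ is replaced by a suitable absolutely continuous asymmetric copula. For exchangeability, this copula may be taken to be regular: its partial derivatives $\dot C_1$ and $\dot C_2$ are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$ respectively.
\end{thm}

Fix a target power $b\in(\alpha,1)$. By parts (a) and (b), an exact test needs more than $n$ observations to reach power $b$ against $\Gamma_n$, while a test of level $\alpha$ needs $O(n^{1-1/q})$. Now take $m=n$ and let $n$ be large. By parts (a) and (c), the smallest size error compatible with power $b$ lies between
\begin{equation}\label{tolerance}
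\frac{b-\alpha}{2(4n+4)^n}\qquad\text{and}\qquad2e^{-cn}.
\end{equation}
It is therefore $\exp(-n^{1+o(1)})$.

\subsection{Limits to the separation}

Exact tests can be obtained by splitting the sample, in the spirit of \citet{IM10} and \citet{CRS17}. Divide the observations into fixed disjoint blocks and record the pattern of each block. Under the null these patterns are independent, and replacing any of them by their mirror images preserves their joint law. Hoeffding's construction, applied to this group and any statistic of the block patterns, gives what we call a \emph{block randomization test}.

\begin{thm}\label{thmlimits}
Consider either symmetry, and let $C$ be any copula.
\begin{enumerate}
\item[(a)] A test of level $\alpha$ based on $m$ observations has power at most $2^m\alpha$ against $C$.
\item[(b)] If $C$ is $n$-achiral, a rank test of level $\alpha$ based on $m$ observations has power at most $\alpha+Am^2/n$ against $C$, where $A$ is an absolute constant.
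\item[(c)] Suppose that a rank test of level $\alpha$ based on $m$ observations has power at least $\alpha+\epsilon$ against $C$, where $\epsilon>0$. For every $b<1$, some block randomization test based on at most $A'm^4$ observations has power at least $b$ against $C$, where $A'$ depends only on $\alpha$, $\epsilon$ and $b$.
\item[(d)] For every $m$, a block randomization test based on $m$ observations has power at most $\alpha+\sqrt m/n$ against $\Gamma_n$.
\end{enumerate}
\end{thm}

Part (a) shows that the level $e^{-cn}$ in Theorem \ref{thmmain}(b) is optimal apart from the value of $c$. Part (b) shows that no other $n$-achiral copula could bring the exponent $1-1/q$ below $1/2$ for rank tests. By part (c), the cost of making a rank test exact is at most polynomial. By part (d), block randomization needs order $n^2$ observations against $\Gamma_n$, which for exchangeability is at least the $12/5$ power of the number needed at level $\alpha$.

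\section{Final remarks}\label{secfinal}

We have shown that the feasible randomization procedure cannot be replaced by an exact one that keeps its power for all statistics and alternatives. Against $\Gamma_n$, with $n$ observations, any exact replacement does no better than a test that ignores the data.

This is a worst case statement. The alternative changes with $n$, and the constant $c$ that we obtain is far too small to matter at ordinary sample sizes. The statistic $W_m$ was designed for the proof, and we make no claim about the power of the six statistics studied by Beare and Seo.

Two quantitative questions remain. We do not know the smallest $\kappa$ such that exact tests can always match a level $\alpha$ rank test based on $m$ observations by using $O(m^\kappa)$ observations. Our results place it between $6/5$ and $4$ for exchangeability, and between $10/9$ and $4$ for radial symmetry. We also do not know which end of \eqref{tolerance} is the right one; their logarithms differ by a factor of order $\log n$.

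\appendix

\section{Proofs and supplementary lemmas}\label{appx}

\begin{lemma}\label{lemtwin}
If $S$ and $T$ are linked copies of $\sigma$, then $S$ and $\pi(T)$ are not separated. For radial symmetry, $\pi$ may be reflection through any point.
\end{lemma}

\begin{proof}
For exchangeability, let $(x,y)$ lie in the boxes of both $S$ and $T$. Then $(y,x)$ lies in the box of $\pi(T)$. Separation of $S$ and $\pi(T)$, in either order, would give both $x<y$ and $y<x$.

For radial symmetry, reflection through a point preserves the lengths of the span and of the gap. If $S$ and $\pi(T)$ were separated, the span of one of $S$ and $T$ would be strictly shorter than the gap of the other. This is impossible for linked copies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemnull}]
We may assume that $W_m\ge k$ for some value $\tau^0$ of $\tau$. The configuration given by $\tau^0$ contains $\lceil k\rceil$ disjoint twins. Let $S_l$ and $T_l$ be the index sets of the two halves of the $l$th twin. Consider the event that $\tau$ agrees with $\tau^0$ at every index in $S_l$ and disagrees with it at every index in $T_l$. These events are independent, and each has probability $2^{-q}$. By Lemma \ref{lemtwin}, each produces a clash and so forces $W_m=0$. Hence $\pr(W_m\ge k)\le(1-2^{-q})^k\le\exp(-2^{-q}k)$.

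Under the null, the sample has the same pattern as its probability integral transforms $(U_i,V_i)$ almost surely (a.s.), and the joint law of these is unchanged by the random reflections. They satisfy the condition on ties a.s., because distinct observations are independent and have continuous margins. The last claim follows by conditioning on them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemachiral}]
The law of $\gamma^J(Z)$ is a countable mixture of laws with continuous margins, so it has continuous margins. Let $C$ be its copula, and let $Z_1,\ldots,Z_n$ be independent copies of $Z$. Fix a pattern $\rho$ of length $n$. For $\mathbf j=(j_1,\ldots,j_n)\in\Z^n$, let $d(\mathbf j)$ be the probability that $\gamma^{j_1}(Z_1),\ldots,\gamma^{j_n}(Z_n)$ have pattern $\rho$, minus the probability that they have pattern $\rho^*$.

Adding one to every $j_i$ applies $\gamma$ to all the points, and therefore changes the sign of $d$. Grouping the terms of an absolutely convergent sum, we get
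\[
p_n(C)(\rho)-p_n(C)(\rho^*)=\sum_{\mathbf j\in\Z^n}d(\mathbf j)\prod_{i=1}^nh(j_i)
=\sum_{\mathbf j:\,j_1=0}d(\mathbf j)\sum_{l\in\Z}(-1)^lg_{\mathbf j}(l),
\]
where $g_{\mathbf j}(t)=\prod_{i}h(t+j_i)$. The function $g_{\mathbf j}$ is continuous and $O(t^{-2})$ at infinity. Its Fourier transform is continuous, and is the convolution of $n$ functions supported on $[-1/2n,1/2n]$. It therefore vanishes for $|\xi|\ge1/2$. By Poisson summation,
\[
\sum_{l\in\Z}(-1)^lg_{\mathbf j}(l)=\sum_{k\in\Z}\hat g_{\mathbf j}(k+\tfrac12)=0.
\]
Since $p_n(C^*)(\rho)=p_n(C)(\rho^*)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lemlayers}
Within $\bigcup_jL_j$, every copy of $\sigma$ lies in a single even layer, every copy of $\sigma^*$ lies in a single odd layer, and there is no clash. Four points on the leftmost segment of an even layer, together with two points on each of its other segments, form a twin.
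\end{lemma}

\begin{proof}
The claim about $\sigma^*$ follows from the claim about $\sigma$ by applying $\gamma$.

Consider exchangeability. We have $L_j\subset(j,j+1)^2$. The pattern $231$ cannot be split into two nonempty parts with one smaller than the other in both coordinates, so each copy lies in one layer. Read from left to right, the second coordinates of points in an odd layer first decrease and then increase, which rules out $231$. Copies in different layers are separated, so there is no clash. In an even layer $L_j$, two points on the left segment and one on the right form a copy of $231$ whose box contains $(j+\frac12,j+\frac12)$. Any two such copies are linked.

Now consider radial symmetry. Both coordinates of a point of $L_j$ have absolute value in $(5^j,5^{j+1})$. We first show that a copy of $2413$ consists of one point from each segment of a single layer. Let $j$ be the largest index of a layer that the copy meets. Sort its points into five classes: the four segments of $L_j$, and the union of the lower layers. These classes occupy disjoint intervals in each coordinate, and are arranged in the pattern $25314$ whatever the parity of $j$. Points in the same class are therefore consecutive in both coordinates.

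No two or three points of $2413$ are consecutive in both coordinates. Nor can all four points be in one class, because one of them is in $L_j$ and each segment is monotone. So the points are in four different classes. Deleting one entry of $25314$ leaves the pattern $4213$, $2314$, $2413$, $1423$ or $2431$, in that order. The omitted class is thus the middle one, which consists of the lower layers, as claimed.

Deleting either of the first two points of a copy of $32514$ leaves a copy of $2413$. Hence all five points lie in one layer $L_j$, with the first two on its leftmost segment and one on each other segment. The leftmost segment must then be decreasing, so $j$ is even.

It follows that a copy of $\sigma$ or $\sigma^*$ in $L_j$ has a gap containing $[-5^j,5^j]$ and a span contained in $(-5^{j+1},5^{j+1})$. Copies in different layers are therefore separated. Finally, in an even layer $L_j$, two points on the leftmost segment and one on each other segment form a copy of $\sigma$. Its gap is contained in $(-3\cdot5^j,3\cdot5^j)$, and its span contains this interval. Any two such copies are linked.
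\end{proof}

\begin{proof}[Proof of Lemma \ref{lemalt}]
By Lemma \ref{lemlayers}, a sample from $\Gamma_n$ a.s.\ contains no clash. With positive probability, the first $q/2$ draws and the next $q/2$ draws are linked copies of $\sigma$. If $\Gamma_n$ were symmetric, reflecting the latter draws would preserve the joint law, and by Lemma \ref{lemtwin} a clash would have positive probability. So $\Gamma_n$ is not symmetric.

There are at least $n$ even integers $j$ with $|j|\le n$, and for each of them $h(j)\ge2/(\boldsymbol\pi^2n)\ge1/(5n)$. Each segment of these layers has probability at least $1/(20n)$. Call one of these layers full if it contains at least four sample points on its leftmost segment and at least two on each other segment. Let $F_k$ be the number of full layers after $k$ draws of $\gamma^J(Z)$. Then $F_k$ is nondecreasing in $k$, and $W_m\ge F_m$ a.s.

Let $N$ be Poisson with mean $m/2$ and independent of the draws. After $N$ draws, the counts on these segments are independent Poisson variables with means at least $\mu=m/(40n)\le1/40$. The layers are thus full independently, each with probability at least
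\[
\frac{e^{-4\mu}\mu^q}{4!\,2!\,2!\,2!}\ge\frac{\mu^q}{256}.
\]
So $F_N$ is stochastically larger than a binomial variable with mean $\Lambda$, and Chernoff's bound gives $\pr(F_N<\Lambda/2)\le e^{-\Lambda/8}$. By monotonicity and Markov's inequality,
\[
\pr(F_N<\Lambda/2)\ge\pr(N\le m)\,\pr(F_m<\Lambda/2)\ge\tfrac12\pr(F_m<\Lambda/2).
\]
Hence $\pr(E)\ge1-2e^{-\Lambda/8}$, which exceeds $1-2\delta$ because $2^{-q-1}<1/8$.
\end{proof}

The next lemma says that, for suitably chosen random margins, any statistic behaves on average like a rank statistic. We write $\langle f,p\rangle$ for the mean of $f$ under $p$.

\begin{lemma}\label{lemramsey}
Let $Q=(B,\infty)\times(-\infty,-B)$ and $\epsilon>0$. For $k=1,\ldots,n$, let $\psi_k:Q^k\to[-1,1]$ be measurable and invariant under permutations of its $k$ arguments. There are real functions $f_k$ on the patterns of length $k$ with the following property. For every copula $D$ there is a random distribution $\nu$ on $Q$, always having continuous margins and copula $D$, such that
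\[
\Bigl|\ex\int\psi_k\dd\nu^k-\langle f_k,p_k(D)\rangle\Bigr|\le\epsilon,\qquad k=1,\ldots,n.
\]
\end{lemma}

\begin{proof}
For a positive integer $a$, let $I(a)=(B+a,B+a+1)$. Write a set of $2k$ positive integers as $a_1<\cdots<a_k<b_k<\cdots<b_1$. For each pattern $\rho$ of length $k$, compute the mean of $\psi_k$ at independent points, the $i$th being uniform on $I(a_i)\times(-I(b_{\rho(i)}))$. Round this mean toward zero to a multiple of $\epsilon/2$. Color the set by the resulting vector, indexed by $\rho$. There are finitely many colors. Applying Ramsey's theorem once for each $k\le n$, we obtain an infinite set of integers on which all $n$ colorings are constant. Let $f_k$ be the constant color for $k$.

Choose $a_1<\cdots<a_M<b_M<\cdots<b_1$ in this infinite set. Let $\xi_1,\ldots,\xi_M$ and $\zeta_1,\ldots,\zeta_M$ be independent and uniform on $(0,1-\theta)$, where $0<\theta<1$. For $u$ in the cell $((i-1)/M,i/M]$, define
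\[
x(u)=B+a_i+\xi_i+\theta u,\qquad y(u)=-B-b_i-1+\zeta_i+\theta u.
\]
Both maps are strictly increasing. The image $\nu$ of $D$ under $(u,v)\mapsto(x(u),y(v))$ therefore has continuous margins and copula $D$.

Draw $k$ points from $D$. Except with probability at most $k^2/M$, no two of them share a cell in either coordinate. Condition on such points, with pattern $\rho$. The $2k$ coordinates of their images are then independent, and each is within total variation distance $\theta$ of the uniform law on its unit interval. The conditional mean of $\psi_k$ is thus within $4k\theta+\epsilon/2$ of $f_k(\rho)$. The total error is at most $\epsilon/2+4n\theta+2n^2/M$, which is below $\epsilon$ for small $\theta$ and large $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmexact}]
Suppose that $C$ is $n$-achiral. We may assume that $H$ is concentrated on a bounded square $(-B,B)^2$. Indeed, we can apply to both coordinates a bounded strictly increasing map that is the identity on a long interval. This preserves the copula and changes $H$ arbitrarily little in total variation.

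Let $\psi$ be the average of $\phi-\alpha$ over all orderings of its arguments. Let $\psi_k$ be the function of $k$ points obtained by integrating the other $n-k$ arguments of $\psi$ with respect to $H$. In particular, $\psi_0=\beta_\phi(H)-\alpha$. Fix $\epsilon>0$ and take $f_1,\ldots,f_n$ from Lemma \ref{lemramsey}.

The skew sum of a list of $r$ copulas is the copula that places rescaled versions of them, each with mass $1/r$, on the $r$ squares of side $1/r$ running from the upper left corner of the unit square to the lower right. Either reflection $\pi$ reverses the order of these squares and reflects the contents of each. For odd $s\ge1$, let $D_s$ be the skew sum of $(s-1)/2$ replicas of $C$ followed by $(s+1)/2$ replicas of $C^*$.

Let $\nu$ be any distribution on $Q$ with continuous margins and copula $D_s$. Since $Q$ lies below and to the right of $(-B,B)^2$, the copula of $(H+s\nu)/(s+1)$ is the skew sum of $(s+1)/2$ replicas of $C$ followed by $(s+1)/2$ replicas of $C^*$. This copula is symmetric. Expanding $(H+s\nu)^n$, we obtain
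\[
\Bigl|\psi_0+\sum_{k=1}^n\binom nks^k\int\psi_k\dd\nu^k\Bigr|\le(s+1)^ne(\phi).
\]
Averaging over the random $\nu$ of Lemma \ref{lemramsey} gives
\begin{equation}\label{oddbound}
\Bigl|\psi_0+\sum_{k=1}^n\binom nks^k\langle f_k,p_k(D_s)\rangle\Bigr|\le(s+1)^n(e(\phi)+\epsilon).
\end{equation}

We now compute $p_k(D_s)$ by conditioning on which squares are occupied and on the numbers $k_1,\ldots,k_l\ge1$ of points in them. The patterns within the occupied squares are independent. Because $C$ is $n$-achiral, their laws are $p_{k_1}(C),\ldots,p_{k_l}(C)$, regardless of which squares carry $C$ and which carry $C^*$. So the conditional law $P_{k_1,\ldots,k_l}$ of the whole pattern depends neither on $s$ nor on which squares are occupied. Consequently
\[
s^kp_k(D_s)=\sum_{l=1}^k\binom sl\sum_{\substack{k_1+\cdots+k_l=k\\k_1,\ldots,k_l\ge1}}\frac{k!}{k_1!\cdots k_l!}\,P_{k_1,\ldots,k_l}.
\]
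The right side is a polynomial in $s$ of degree at most $k$ that vanishes at $s=0$. For odd $s$, the expression inside the absolute value in \eqref{oddbound} therefore equals $R(s)$, where $R$ is a polynomial of degree at most $n$ with $R(0)=\psi_0$.

Interpolate $R$ at the nodes $s=2j-1$, $j=1,\ldots,n+1$. The absolute value at zero of the $j$th Lagrange basis polynomial is
\[
\prod_{i\ne j}\frac{2i-1}{2|i-j|}\le\prod_{i\ne j}\frac i{|i-j|}=\binom{n+1}j.
\]
Hence $|\psi_0|\le2^{n+1}(2n+2)^n(e(\phi)+\epsilon)$. Letting $\epsilon\downarrow0$ proves \eqref{bound}.

Next we show that a test that is unbiased at level $\alpha$ is exact. Let $H_0\in\mathcal H_0$, let $H_1$ be the uniform law on $L_0$, and set $H_t=(1-t)H_0+tH_1$. For $q/2$ draws from $H_t$, the probability of the pattern $\sigma$ minus that of $\sigma^*$ is a polynomial in $t$. It is positive at $t=1$ by Lemma \ref{lemlayers}, so $H_t\notin\mathcal H_0$ for all small $t>0$. Unbiasedness gives $\beta_\phi(H_t)\ge\alpha$ for these $t$. Letting $t\downarrow0$ yields $\beta_\phi(H_0)\ge\alpha$, and hence $\beta_\phi(H_0)=\alpha$.

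Finally, if $C$ is not $n$-achiral, choose $\rho$ with $p_n(C)(\rho)>p_n(C)(\rho^*)$, and let $a=\min(\alpha,1-\alpha)$. Reject with probability $\alpha+a$ if the sample has pattern $\rho$, with probability $\alpha-a$ if it has pattern $\rho^*$, and with probability $\alpha$ otherwise. This test is exact and has power greater than $\alpha$ at $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Part (a) follows from Lemma \ref{lemachiral} and Theorem \ref{thmexact}, since a test may ignore observations. Part (b) follows from Lemmas \ref{lemnull} and \ref{lemalt}.

For part (c), we first show that the conditional mean of $\hat p$ given the data is at most $\delta$. This mean is the probability that the points \eqref{bspoints} satisfy $E$ when $\tau$ is uniform and the $\eta_i$ are random. Set $z_i=(U_{mi},V_{mi})-m^{-1}(\eta_i,\eta_i)$. For exchangeability, the points \eqref{bspoints} are $\pi^{\tau_i}(z_i)$. For radial symmetry, replace $\eta_i$ by $1-\eta_i$ in \eqref{bspoints} whenever $\tau_i=1$, which does not change the law of the points. They become $\tilde\pi^{\tau_i}(z_i)$, where
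\[
\tilde\pi(x,y)=(1-m^{-1}-x,\;1-m^{-1}-y)
\]
is reflection through a point. In both cases there are a.s.\ no ties, so Lemma \ref{lemnull}, applied conditionally on the $z_i$, gives the claim.

By \eqref{rule}, when $E$ does not occur the test rejects with a probability between $\alpha-\hat p$ and $\alpha$. Under the null we have $\pr(E)\le\delta$, so the overall rejection probability lies between $\alpha(1-\delta)-\delta$ and $\alpha+\delta$. The size error is thus at most $2\delta$. The test rejects for certain when $E$ occurs and $\hat p\le\alpha$. By Lemma \ref{lemalt} and Markov's inequality, its power at $H$ is at least $1-2\delta-\delta/\alpha\ge1-3\delta/\alpha$. The infeasible test is exact by group invariance. It has $\hat p\le\delta$ a.s.\ by Lemma \ref{lemnull}, so the same power bound applies.

It remains to smooth the alternative. Replace $Z$ by $Z+\theta G$, where $G$ is an independent standard bivariate normal vector and $\theta>0$. The law of $\gamma^J(Z+\theta G)$ is absolutely continuous, hence so is its copula, and this copula is $n$-achiral by Lemma \ref{lemachiral}. As $\theta\downarrow0$, the pattern of any finite sample a.s.\ eventually coincides with the unperturbed pattern, so each $p_k$ converges. Since $\Gamma_n$ is asymmetric, it fails to be $k$-achiral for some $k$, and so the perturbed copula is asymmetric for small $\theta$. The strict inequalities $\pr(E)>1-2\delta$, for $m=1,\ldots,n$, also persist for small $\theta$. These are the only properties of $\Gamma_n$ used above.

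For exchangeability, each power of $\gamma$ is a translation, possibly combined with an interchange of coordinates. The joint and marginal densities of $(X,Y)=\gamma^J(Z+\theta G)$ are therefore uniformly convergent sums of positive continuous functions. By Scheff\'e's lemma, the conditional density of $Y$ given $X=x$ is continuous in $x$ as an element of $L^1(\R)$. Hence $\pr(Y\le y\mid X=x)$ is jointly continuous on $\R\times[-\infty,\infty]$. Composing it with the marginal quantile functions gives $\dot C_1$, which is thus continuous on $(0,1)\times[0,1]$. The argument for $\dot C_2$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlimits}]
The copula $\bar C=(C+C^*)/2$ is symmetric, and $C^m\le2^m\bar C^m$ as measures. Giving both copulas the same margins proves (a).

For (b) and (c), let $\phi$ be a rank test of level $\alpha$ with power $\beta$ against $C$. Change the laws of its $m$ observations from $\bar C$ to $C$ one at a time. At some step the rejection probability rises by at least $(\beta-\alpha)/m$. Let $g(z)$ be the rejection probability at this step when the observation being changed is fixed at $z\in[0,1]^2$. Then
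\begin{equation}\label{hybrid}
\Delta:=\int g\dd(C-\bar C)\ge(\beta-\alpha)/m.
\end{equation}
Moving $z$ to $z'$ changes the ranks only if another observation has a coordinate between the corresponding coordinates of $z$ and $z'$. The other observations have uniform margins, so $|g(z)-g(z')|\le m\|z-z'\|_1$.

To prove (b), consider $i+j+1$ draws from $C$. The moment $\int u^iv^j\dd C$ is the probability that the first draw exceeds $i$ specified draws in the first coordinate and the remaining $j$ in the second. It is therefore determined by $p_{i+j+1}(C)$. If $C$ is $n$-achiral, then $C$, $C^*$ and $\bar C$ give the same integral to every polynomial of total degree less than $n$. By Jackson's theorem, an $m$-Lipschitz function on the unit square is uniformly within $A_0m/n$ of such a polynomial, with $A_0$ absolute. Hence $\Delta\le2A_0m/n$, and (b) follows from \eqref{hybrid}.

To prove (c), let $f=(g-g\circ\pi)/2$. Then $\int f\dd C=\Delta\ge\epsilon/m$, $|f|\le1/2$, and $f$ is $m$-Lipschitz. For a block of $\ell$ observations with integer ranks $(R_i,S_i)$ within the block, set
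\[
T=\frac1\ell\sum_{i=1}^\ell f\Bigl(\frac{R_i-1/2}\ell,\frac{S_i-1/2}\ell\Bigr).
\]
Reflecting the pattern of the block changes the sign of $T$. Given $U_i$, the variable $R_i-1$ is binomial with parameters $\ell-1$ and $U_i$, so $\ex|(R_i-1/2)/\ell-U_i|\le\ell^{-1/2}$. The same holds in the second coordinate. Under $C$ we therefore have $\ex|T-\Delta|\le3m\ell^{-1/2}$, and so $\pr(T\le0)\le3m^2/(\epsilon\sqrt\ell)$.

Take $K=\lceil\log_2(1/\alpha)\rceil$ blocks, and use as statistic the indicator that $T>0$ in all of them. When this event occurs, it holds for exactly a fraction $2^{-K}\le\alpha$ of the reflections, so the block randomization test rejects. Its power is at least $1-3Km^2/(\epsilon\sqrt\ell)$. This is at least $b$ when $\ell$ is a large enough multiple of $m^4$.

To prove (d), note that a randomization test averages to $\alpha$ over its group. It thus suffices to show that, under $\Gamma_n$, reflecting any fixed set of blocks changes the joint law of the block patterns by at most $\sqrt m/n$ in total variation. Represent the observations as $\gamma^{J_i}(Z_i)$. The reflection has the same effect on the patterns as adding one to $J_i$ for each observation in those blocks. The total variation distance is therefore at most $(1-\lambda^{2m})^{1/2}$, where $\lambda=\sum_j\sqrt{h(j)h(j+1)}$ is the Hellinger affinity between $J$ and $J+1$.

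We have $h(j)=s_j^2$, where the $s_j$ are the Fourier coefficients of the function on $[-1/2,1/2]$ that equals $\sqrt{2n}$ for $|\xi|\le1/4n$ and zero elsewhere. By Parseval's identity,
\[
\lambda\ge\sum_js_js_{j+1}=\frac{2n}{\boldsymbol\pi}\sin\frac{\boldsymbol\pi}{2n}\ge1-\frac{\boldsymbol\pi^2}{24n^2}.
\]
Thus $1-\lambda^{2m}\le\boldsymbol\pi^2m/(12n^2)\le m/n^2$, which proves (d).
\end{proof}

\end{document}
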